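# Best Arm Identification Without a Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top Two algorithms stop when a generalized likelihood ratio exceeds a threshold. The proven thresholds contain a term $\ln(K-1)$, which comes from a union bound over the arms, while the threshold commonly used in experiments does not. We show that this term can be removed for all bounded distributions and under every sampling rule, provided that the test is applied to the most sampled arm at geometrically spaced counts. The restriction is sharp: if competitors may have $1+\varepsilon$ times more samples, a term of order $\ln K$ is necessary. For fixed sample sizes, we show that uncorrected pairwise comparisons at level $\alpha$ with a Dirichlet sampler certify a wrong arm with probability at most $4\alpha$, whatever the number of arms. Both results rest on a representation theorem: every bounded sample is an exact mixture of draws from ordered one-parameter families.

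## 1 Introduction

An algorithm for fixed-confidence best arm identification (BAI) samples $K$ distributions ("arms") until it can certify, with error probability at most $\delta$, which one has the largest mean. For Track-and-Stop [2] and for Top Two algorithms [1, 3], the certificate is a generalized likelihood ratio (GLR) statistic that must exceed a threshold. The statistic grows linearly with time, so the sample complexity is roughly proportional to the threshold.

For bounded rewards such as crop yields, Jourdan et al. [1] proved that the threshold
$$\ln(1/\delta)+\ln(K-1)+2\ln(1+n/2)+2 \tag{1}$$
is valid, where $n$ is the time. Their larger experiments use instead the heuristic threshold $\ln((1+\ln n)/\delta)$ of [2], which stops about four times earlier. The two differ in their dependence on $n$, which [1] raises as an open question, and in their dependence on $K$. The second difference looks unavoidable, since each of the $K-1$ wrong arms may be lucky.

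However, a lucky arm is recommended only if it also beats the other lucky arms. For Gaussian and related parametric models with fixed sample sizes, this competition is known to pay for the multiplicity. We prove that it does so for arbitrary bounded distributions and under adaptive sampling. The arm under test only has to be the most sampled one, and Top Two algorithms with $\beta\ge 1/2$ favor their leader in just this way.

### 1.1 Setting and related work

Let $\mathcal F$ be the set of distributions on $[0,1]$. Other known ranges follow by scaling. Arm $i\in[K]$ has distribution $F_i\in\mathcal F$ and mean $\mu_i$. It is *suboptimal* if $\mu_i<\mu^\star:=\max_j\mu_j$. Its successive rewards $X_{i,1},X_{i,2},\dots$ are i.i.d. and independent of the other arms, and $\hat F_{i,m}$ is the empirical distribution of the first $m$ of them. We write $N_{n,i}$ for its number of pulls at time $n$. An algorithm is *$\delta$-correct* if, on every instance, it stops and recommends a suboptimal arm with probability at most $\delta$.

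Let $\mathcal K_{\inf}^{+}(F,x)$ (resp. $\mathcal K_{\inf}^{-}(F,x)$) be the infimum of $\mathrm{KL}(F,G)$ over $G\in\mathcal F$ with mean at least (resp. at most) $x$. Honda and Takemura [4] showed that, for $x>0$ and $x<1$ respectively,
$$\mathcal K_{\inf}^{-}(F,x)=\sup_{\lambda\in[0,1)}\mathbb E_F\ln\Big(1-\lambda+\lambda\frac Xx\Big),\qquad \mathcal K_{\inf}^{+}(F,x)=\sup_{\lambda\in[0,1)}\mathbb E_F\ln\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big). \tag{2}$$
The GLR statistic of arm $i$ is $\min_{j\ne i}W_n(i,j)$, where the transportation cost is
$$W_n(i,j)=\inf_{x\in[0,1]}\Big\{N_{n,i}\,\mathcal K_{\inf}^{-}(\hat F_{i,N_{n,i}},x)+N_{n,j}\,\mathcal K_{\inf}^{+}(\hat F_{j,N_{n,j}},x)\Big\}.$$
An arm with no pulls contributes zero.

A Top Two rule samples a leader with probability $\beta$ and a challenger otherwise. It is *asymptotically $\beta$-optimal* if its stopping time satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\le T^\star_\beta$. Here $T_\beta^\star$ is the characteristic time of [1], the best constant achievable when the best arm receives a fraction $\beta$ of the samples.

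**Related work.** The usual calibrations of the GLR rule [1, 2, 5] compare each wrong arm with the best arm and add up the $K-1$ error probabilities. There has been recent progress for a single arm. Ming et al. [6] proved that $m\mathcal K^{\pm}_{\inf}(\hat F_m,\mu)$ has tail at most $e^{-a}$ for each fixed $m$. Vlassis and Thomas [7] proved a stronger conjecture of Gaffke [8] on Dirichlet averages. Together with the reverse martingale method of [9], these results already replace $\ln n$ by a multiple of $\ln\ln n$ in (1), as Lemma 2 below recalls. They leave $\ln(K-1)$ in place.

Several algorithms avoid $\ln K$ through their sampling rule [10, 11, 12], and the instance complexity is now known up to universal constants in the gap-based setting [13]. These guarantees concern specific sampling rules and are stated in terms of gaps rather than $\mathcal K^\pm_{\inf}$.

The closest work is on *rank verification*, where sample sizes are fixed. Gutmann and Maymin [14] showed that comparing the winner with the runner-up needs no multiplicity correction in log-concave location families. This was extended to exchangeable exponential families [15] and to general Gaussian vectors [16]. We borrow from this literature the idea of charging the error of each arm to the event that it is selected. This requires a conditional form of validity, close to the uniform conservativeness of [17], which is usually derived from a monotone likelihood ratio. The class $\mathcal F$ has no such structure.

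### 1.2 Contributions

Section 2 gives a GLR stopping rule that is $\delta$-correct on $\mathcal F^K$ under every sampling rule, with a threshold that does not depend on $K$ (Theorem 1). It preserves the asymptotic guarantees of Top Two algorithms, and its restriction to the most sampled arm cannot be relaxed by any constant factor. Section 3 gives a distribution-free rank verification theorem for the Dirichlet sampler (Theorem 2).

Section 4 contains the two tools behind these results. Theorem 3 recovers the missing likelihood ratio structure by conditioning on a latent variable. Theorem 4 deduces that deviation bounds for $\mathcal K^-_{\inf}$ survive selection on a high empirical mean, however unlikely that selection is.

## 2 A stopping rule without union bound

**Checkpoints.** Let $\eta=1/\ln(e/\delta)$, $M_1=1$ and $M_{r+1}=\lceil(1+\eta)M_r\rceil$. The $r$-th *checkpoint* is the first time $n_r$ at which some arm has been pulled $M_r$ times. That arm, denoted by $i_r$, is then the most sampled one.

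**Stopping and recommendation rules.** We stop at the first checkpoint such that
$$\min_{j\ne i_r}W_{n_r}(i_r,j)>c_r, \tag{3}$$
and we recommend $i_r$. The threshold is
$$c_r=y_r+2\ln(y_r+10)+4,\qquad y_r=\ln\frac{r(r+1)(1+\ln M_r)}{\delta}. \tag{4}$$
Since $r\le2\ln(e/\delta)\ln(eM_r)$, we have, with a universal constant,
$$c_r=\ln(1/\delta)+O\big(1+\ln\ln(e/\delta)+\ln\ln(eM_r)\big).$$

**Theorem 1.** *For every $K\ge2$, every $\delta\in(0,1)$ and every sampling rule, the stopping rule (3) with threshold (4) is $\delta$-correct on $\mathcal F^K$.*

For $\delta=0.01$ and $M_r\le10^4$, the threshold is at most $25.5$ for every $K$. At time $n=2\cdot10^4$, threshold (1) is about $25.0+\ln(K-1)$. Testing only at checkpoints has no asymptotic cost.

**Corollary 1.** *Let $\beta>1/2$, or let $\beta=1/2$ and $K\ge3$. Combined with (3), each of the six Top Two sampling rules of [1] is $\delta$-correct, and is asymptotically $\beta$-optimal on every instance with distinct means in $(0,1)$.*

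**Role of the most sampled arm.** The conclusion of Theorem 1 fails if competitors are allowed a constant factor more samples than the arm under test.

**Proposition 1.** *For every $\rho>1$ there is $\kappa>0$ with the following property. For each $M$ there are $K=1+M2^M$ Bernoulli arms and a sampling rule such that, with probability tending to one as $M\to\infty$, at some time $n$ a suboptimal arm $i$ has $M$ pulls, all arms have at most $\rho M$ pulls, and $\min_{j\ne i}W_n(i,j)\ge\kappa\ln K$.*

In this construction $\ln\ln n=O(\ln\ln K)$, so iterated logarithms of the time cannot absorb the excess.

## 3 Certifying the best arm with the Dirichlet sampler

For a finite list $z$ of real numbers, let $\theta[z]=\sum_kD_kz_k$, where $D$ has the uniform Dirichlet distribution. Let $\Phi[z]$ be its cdf and, if $z$ is not constant, let $\varphi[z]$ be its density. Commas denote concatenation of lists. Raising an entry of $z$ lowers $\Phi[z]$.

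Suppose that each arm $i$ provides a sample $\mathbf X_i$ of deterministic size $m_i\ge1$. The sampler of [1] adds both ends of the support to the sample. We add only the end that is unfavorable to the candidate, and set
$$p_{ij}=\mathbb P\big(\theta[\mathbf X_i,0]\le\theta[\mathbf X_j,1]\;\big|\;\mathbf X_i,\mathbf X_j\big),$$
with independent weights for the two arms. On binary data, $p_{ij}$ is the one-sided $p$-value of Fisher's exact test [18].

**Theorem 2.** *For every $K\ge2$, every instance in $\mathcal F^K$, all sample sizes and every $\alpha\in(0,1)$,*
$$\mathbb P\Big(\text{some suboptimal arm }i\text{ satisfies }\max_{j\ne i}p_{ij}\le\alpha\Big)\le4\alpha .$$

In particular, one may declare arm $i$ best when $\theta[\mathbf X_i,0]$ exceeds all the $\theta[\mathbf X_j,1]$, $j\neq i$, with sampler probability at least $1-\delta/4$. The frequentist error is then at most $\delta$. With two Bernoulli arms the error in Theorem 2 can already approach $\alpha$, so any number of arms costs at most four times as much as two.

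## 4 Error probability analysis

We first collect four facts on Dirichlet averages, proved in Appendix B. For densities $f$ and $g$, write $f\preceq g$ if $f(x)g(y)\ge f(y)g(x)$ for almost all $x<y$. This is the likelihood ratio order, which is transitive [19, Section 1.C].

**Lemma 1.**

1. *If $z$ is not constant, has $d+2\ge3$ entries, and $u$ is one of them, then $\Phi[z\setminus u](x)=\Phi[z](x)+\frac{u-x}{d+1}\varphi[z](x)$ for every $x$ that is not an entry of $z$.*
2. *If $u<v$ and neither $(z,u)$ nor $(z,v)$ is constant, then $\varphi[z,u]\preceq\varphi[z,v]$.*
3. *If $z$ is nonnegative and not constant, then $\varphi[z,0]\preceq\varphi[z]$.*
4. *If $z\in[0,1]^m$ has empirical distribution $\hat F$ and $x\in(0,1]$, then $\Phi[z,0](x)\le\exp(-m\mathcal K^-_{\inf}(\hat F,x))$.*

### 4.1 Bounded samples as one-parameter families

A *chain* of size $m$ around $\mu$ is an ordered list of $q\le m$ pairs $(\ell_k,h_k)$ with $0\le\ell_k<\mu<h_k\le1$. Its *states* are the lists of $m$ numbers
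$$s_k=(h_1,\dots,h_k,\ell_{k+1},\dots,\ell_q,\mu,\dots,\mu),\qquad0\le k\le q.$$
Its *edges* are the lists $e_k=(s_k,\ell_k)$ for $1\le k\le q$. Up to order, $e_k$ also equals $(s_{k-1},h_k)$. We write $\Phi_k=\Phi[e_k]$.

Since $e_{k+1}$ is obtained from $e_k$ by raising one entry, Lemma 1 gives
$$\varphi[e_1]\preceq\varphi[e_2]\preceq\dots\preceq\varphi[e_q]. \tag{5}$$
A chain therefore defines an ordered family of laws on $\{0,\dots,q\}$, indexed by $x$, through $\mathbb P_x(J\ge k)=\Phi_k(x)$. When there are $m$ pairs, all equal to $(0,1)$, this is the binomial family.

**Theorem 3.** *Let $\mathbf X$ be an i.i.d. sample of size $m$ from $F\in\mathcal F$, with mean $\mu$. There exist a random chain $\mathcal C$ of size $m$ around $\mu$ and an index $J\in\{0,\dots,q\}$ such that*
$$\mathbb P(J\ge k\mid\mathcal C)=\Phi_k(\mu)\quad(1\le k\le q),$$
*and such that $s_J$ has the same law as $\mathbf X$, up to the order of the entries.*

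The proof is in Appendix C. The reduction to two-point laws and the insertion of variables one at a time into a chain come from Vlassis and Thomas [7], whose argument gives a one-sided domination. Our chain probabilities are different and give an identity. We need the identity because the next result bounds the probability of one increasing event by that of another.

### 4.2 Deviations after selection

The *optimistic mean* of a sample of size $m$ is $\tilde\mu=(1+\sum_{k\le m}X_k)/(m+1)$.

**Theorem 4.** *Let $\mathbf X$ be as in Theorem 3 and let $x\in[\mu,1]$. For $0<\alpha<\gamma\le1$,*
$$\mathbb P\big(\Phi[\mathbf X,0](x)\le\alpha\big)\le\frac\alpha\gamma\;\mathbb P\big(\Phi[\mathbf X,1](x)<\gamma\big). \tag{6}$$
*If moreover $x>0$, then for every $a>1$,*
$$\mathbb P\big(m\mathcal K^-_{\inf}(\hat F_m,x)\ge a\big)\le e^{1-a}\;\mathbb P(\tilde\mu>x). \tag{7}$$

*Proof.* It suffices to prove (6) conditionally on the chain. Set $\Phi_0=1$ on $[\mu,1]$. Comparing entries shows that $\Phi_k(x)$ is nonincreasing in $k$, and that
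$$\Phi[s_k,0](x)\ge\Phi_k(x)\quad(k\le q),\qquad \Phi[s_{k'},1](x)\le\Phi_{k+1}(x)\quad(k<q,\ k'\ge k).$$
If no $j\le q$ has $\Phi_j(x)\le\alpha$, the left side of (6) is zero. Otherwise, let $j$ be the smallest such index, and let $k<j$ be the largest index with $\Phi_k(x)\ge\gamma$. The event on the left of (6) implies $J\ge j$. The event on the right is implied by $J\ge k$.

Integrating (5) shows that $\Phi_i(\mu)/\Phi_i(x)$ is nonincreasing in $i\ge1$. This ratio is at most one, which is its value at $i=0$. Hence
$$\mathbb P(J\ge j\mid\mathcal C)=\Phi_j(\mu)\le\frac{\Phi_j(x)}{\Phi_k(x)}\,\Phi_k(\mu)\le\frac\alpha\gamma\,\mathbb P(J\ge k\mid\mathcal C),$$
which proves (6).

By Grünbaum's inequality [20], a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. The mean of $\theta[\mathbf X,1]$ is $\tilde\mu$, so $\Phi[\mathbf X,1](x)<1/e$ implies $\tilde\mu>x$. Inequality (7) now follows from Lemma 1(4) and from (6) with $\alpha=e^{-a}$ and $\gamma=1/e$. ∎

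Taking $\gamma=1$ and dropping the last factor of (6) recovers the bounds of [7] and [6] for i.i.d. samples:
$$\mathbb P\big(\Phi[\mathbf X,0](\mu)\le\alpha\big)\le\alpha,\qquad\mathbb P\big(m\mathcal K^{\pm}_{\inf}(\hat F_m,\mu)\ge a\big)\le e^{-a}. \tag{8}$$
The bound for $\mathcal K^+_{\inf}$ follows by replacing $X$ with $1-X$. The new feature of Theorem 4 is the last factor in (6) and (7). We will arrange for these factors to have a bounded sum over the arms.

### 4.3 Adaptive sampling

A sampling rule may abandon a competitor at an unlucky moment. To control this, fix $M\ge1$, let $L=1+\ln M$, and let $\tilde\mu_j$ be the optimistic mean of the first $M$ rewards of arm $j$, whether or not they are all observed. Set
$$Z_j(x)=\max_{1\le m\le M}m\,\mathcal K^+_{\inf}(\hat F_{j,m},x).$$

**Lemma 2.** *For every $a\ge2$,*
$$\mathbb P\big(Z_j(\mu_j)\ge a\big)\le La\,e^{2-a},\qquad\mathbb P\big(Z_j(\tilde\mu_j)\ge a\;\big|\;\hat F_{j,M}\big)\le La\,e^{3-a}.$$

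The proof is in Appendix D. For $c\ge1$, let $\mathcal E_i(M,c)$ be the event that
$$M\mathcal K^-_{\inf}(\hat F_{i,M},x)+Z_j(x)\ge c\qquad\text{for all }j\ne i\text{ and all }x\in[0,1].$$
This event depends on the reward sequences only.

**Lemma 3.** *The probability that $\mathcal E_i(M,c)$ holds for some suboptimal $i$ is at most $L\,c(c+11)\,e^{3-c}$.*

*Proof.* Define $b$ by $e^b=2e^3Lc$, so that $b>3$. If $b>c$, the stated bound exceeds one, so assume $b\le c$. Call arm $j$ *regular* if $Z_j(\tilde\mu_j)\le b$. By Lemma 2,
$$\mathbb P(j\text{ is regular}\mid\hat F_{j,M})\ge1-\frac b{2c}\ge\frac12. \tag{9}$$
Fix a best arm $i^\star$ and let $S=\max\{b,Z_{i^\star}(\mu^\star)\}$. For each suboptimal $i$, define
$$x_i=\max\Big(\{\mu^\star\}\cup\{\tilde\mu_j:\ j\notin\{i,i^\star\},\ j\text{ regular}\}\Big),\qquad\mathcal G_i=\{i\text{ is regular and }\tilde\mu_i>x_i\}.$$
The events $\mathcal G_i$ are pairwise disjoint, since $\mathcal G_i\cap\mathcal G_j$ would give $\tilde\mu_i>\tilde\mu_j>\tilde\mu_i$.

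Some arm $j\ne i$ satisfies $Z_j(x_i)\le S$. Indeed, we can take $j=i^\star$ if $x_i=\mu^\star$, and a regular arm attaining the maximum otherwise. Thus $\mathcal E_i(M,c)$ implies $M\mathcal K^-_{\inf}(\hat F_{i,M},x_i)\ge c-S$.

Let $\mathcal H_i$ be generated by the rewards of all arms other than $i$. Both $x_i$ and $S$ are $\mathcal H_i$-measurable, and $x_i>\mu_i\ge0$. On $\{c-S>1\}$, inequalities (7) and (9) give
$$\mathbb P(\mathcal E_i(M,c)\mid\mathcal H_i)\le e^{1-c+S}\,\mathbb P(\tilde\mu_i>x_i\mid\mathcal H_i)\le2e^{1-c+S}\,\mathbb P(\mathcal G_i\mid\mathcal H_i).$$
Now condition only on the rewards of $i^\star$, which determine $S$, and sum over $i$. By disjointness, the conditional probability of the union is at most $2e^{1-c+\min(S,c)}$. This bound also holds on $\{c-S\le1\}$, where it exceeds one. By Lemma 2, its expectation is
$$2e^{1-c}\Big(e^b+\int_b^ce^a\,\mathbb P\big(Z_{i^\star}(\mu^\star)>a\big)\,da\Big)\le2e^{1-c}\Big(2e^3Lc+\frac{e^2Lc^2}2\Big)=Lc(c+4e)e^{3-c}.$$
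We conclude with $4e<11$. ∎

*Proof of Theorem 1.* At checkpoint $r$, arm $i_r$ has exactly $M_r$ pulls and all other arms have fewer. A wrong stop there implies $\mathcal E_i(M_r,c_r)$ for some suboptimal $i$.

The inequality $\ln(y+10)\le\ln10+y/10$ gives $c_r+5.5\le1.2y_r+14.2\le\sqrt e\,(y_r+10)$. Therefore $c_r(c_r+11)\le e(y_r+10)^2$. By Lemma 3, a wrong stop at checkpoint $r$ has probability at most
$$(1+\ln M_r)\,e^{-y_r}=\frac{\delta}{r(r+1)}.$$
These bounds sum to $\delta$. ∎

### 4.4 Fixed sample sizes

We need the following bound for one pair of arms, which Appendix E derives from Theorem 3.

**Lemma 4.** *If $\mu_i\le\mu_j$, then $\mathbb P(p_{ij}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

*Proof of Theorem 2.* We may assume $\alpha<1/4$. Let $\xi_j=\min\{x:\Phi[\mathbf X_j,1](x)\ge1/2\}$ be the median of $\theta[\mathbf X_j,1]$. Fix a best arm $i^\star$ and a suboptimal arm $i$, and set $t_i=\max_{j\notin\{i,i^\star\}}\xi_j$, with $\max\emptyset=-\infty$. Condition on the samples of the arms outside $\{i,i^\star\}$, which fixes $t_i$. We claim that, conditionally,
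$$\mathbb P\Big(\max_{j\ne i}p_{ij}\le\alpha\Big)\le4\alpha\,\mathbb P(\xi_i>t_i). \tag{10}$$

Suppose first that $t_i\ge\mu_i$, and let $j$ attain $t_i$. By independence of the weights, $p_{ij}\ge\frac12\Phi[\mathbf X_i,0](t_i)$. Then (10) follows from (6) at $x=t_i$, with levels $2\alpha$ and $1/2$.

Suppose now that $t_i<\mu_i$. The left side of (10) is at most $\mathbb P(p_{ii^\star}\le\alpha)\le\alpha$ by Lemma 4. If $\xi_i\le t_i$, the sampler gives probability at most $1/2$ to $\{\theta[\mathbf X_i,1]\ge\mu_i\}$. By (8) applied to $1-\mathbf X_i$, this happens with probability at most $1/2$. Hence $\mathbb P(\xi_i>t_i)\ge1/2$, and (10) holds again.

The events $\{\xi_i>t_i\}$ are pairwise disjoint. Taking expectations in (10) and summing over $i$ proves the theorem. ∎

## 5 Perspectives

For bounded distributions, the number of arms need not enter the calibration of the GLR test, as long as the test is applied to the most sampled arm. This justifies the form of the heuristic threshold for Top Two algorithms at checkpoints. It does not justify its constants, and (4) remains well above it numerically. We also do not know whether the checkpoints can be removed, or what the best constant in Theorem 2 is.

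Corollary 1 is asymptotic and inherits the distinct means assumption of [1]. Theorems 1 and 2 are non-asymptotic and need no such assumption. Since Theorem 3 is an identity, it may also carry other arguments based on monotone likelihood ratios over to bounded distributions, for instance in the identification of several best arms.

## References

[1] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top Two algorithms revisited. *NeurIPS*, 2022.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[3] D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

[4] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[5] E. Kaufmann, W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

[6] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

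[7] N. Vlassis, P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[8] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 2005.

[9] T. Manole, A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 2023.

[10] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[11] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[12] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

[13] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

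[14] S. Gutmann, Z. Maymin. Is the selected population the best? *Annals of Statistics*, 1987.

[15] K. Hung, W. Fithian. Rank verification for exponential families. *Annals of Statistics*, 2019.

[16] A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. Preprint, 2025.

[17] Q. Zhao, D. S. Small, W. Su. Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *JASA*, 2019.

[18] P. M. E. Altham. Exact Bayesian analysis of a 2×2 contingency table, and Fisher's "exact" significance test. *JRSS B*, 1969.

[19] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[20] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

[21] H. B. Curry, I. J. Schoenberg. On Pólya frequency functions IV: the fundamental spline functions and their limits. *Journal d'Analyse Mathématique*, 1966.

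[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

## Appendix A Outline

- Appendix B proves Lemma 1.
- Appendix C proves the representation of Theorem 3.
- Appendix D proves Lemma 2.
- Appendix E proves Lemma 4.
- Appendix F proves Corollary 1 and Proposition 1.

## Appendix B Dirichlet averages

The densities $\varphi[z]$ are the B-splines of [21]. They are bounded, polynomial between consecutive entries of $z$, and positive on $(\min z,\max z)$. Items 1 and 2 of Lemma 1 are classical for splines, and item 4 is due to Gaffke [8]. We include proofs for completeness.

Let $E_k$ be independent standard exponential variables, and set
$$Y[z]=\sum_kE_kz_k,\qquad P[z]=\mathbb P(Y[z]\le0).$$
If $z$ has at least two entries, all nonzero, then $Y[z]$ has a continuous density, whose value at $0$ we denote by $\psi[z]$. For any entry $u$ of such a list,
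$$P[z\setminus u]-P[z]=u\,\psi[z]. \tag{11}$$
To see this, condition on $Y=Y[z\setminus u]$. Both sides equal $\mathbb E[e^{Y/u};Y\le0]$ if $u>0$, and $-\mathbb E[e^{Y/u};Y>0]$ if $u<0$.

**Proof of item 1.** We have $Y[z-x]=G\,(\theta[z]-x)$, where $G=\sum_kE_k$ is a Gamma$(d+2)$ variable independent of $\theta[z]$. Hence $\Phi[z](x)=P[z-x]$ and $\psi[z-x]=\varphi[z](x)\,\mathbb E[1/G]=\varphi[z](x)/(d+1)$. Apply (11).

**Proof of item 2.** Let $d\ge1$ be the length of $z$, and let $g=\varphi[z,u,v]^{1/d}$. The function $\varphi[z,u,v]$ is proportional to the volume of parallel sections of a $(d+1)$-dimensional simplex. By Brunn's theorem, $g$ is concave on its support. Let $t_x(w)=g(x)+(w-x)g'(x)$ be its tangent line at $x$. Differentiating item 1 gives, almost everywhere on that support,
$$\varphi[z,u](x)=\tfrac d{d+1}g(x)^{d-1}t_x(v),\qquad\varphi[z,v](x)=\tfrac d{d+1}g(x)^{d-1}t_x(u).$$
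Both densities vanish outside the support. For $x<y$ inside it, concavity gives a point $w\in[x,y]$ with $t_x(w)=t_y(w)\ge g(w)\ge0$. Therefore
$$t_x(v)t_y(u)-t_y(v)t_x(u)=(v-u)\,t_x(w)\,\big(g'(x)-g'(y)\big)\ge0.$$

**Proof of item 3.** The variable $\theta[z,0]$ has the law of $R\,\theta[z]$ for an independent Beta variable $R$. Fix $r\in(0,1)$. Raise the entries of $rz$ to those of $z$ one at a time, starting with a largest one. All intermediate lists are nonconstant, so item 2 gives $\varphi[rz]\preceq\varphi[z]$. The inequality defining $\preceq$ is linear in its first argument, so we can average over $r$.

**Proof of item 4.** Let $Y=Y[z-x]$ and $\lambda\in[0,1)$. Then
$$\Phi[z,0](x)=\mathbb P(Y\le xE_0)=\mathbb E\min\{1,e^{-Y/x}\}\le\mathbb Ee^{-\lambda Y/x}=\prod_k\Big(1-\lambda+\lambda\frac{z_k}x\Big)^{-1}.$$
Optimize over $\lambda$ and use (2). ∎

## Appendix C Proof of the representation theorem

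A distribution $F$ with mean $\mu$ is a mixture of the point mass at $\mu$ and of two-point laws with mean $\mu$. The mixing measure on pairs $\ell<\mu<h$ is proportional to $(h-\ell)F(d\ell)F(dh)$. We condition on the component of each observation and subtract $\mu$ from all values. Then $\Phi_k(\mu)$ becomes $P[e_k]$. Zero entries do not affect $P$, so we discard them.

The empty sample is represented by the empty chain. By induction, it suffices to show that a chain together with one independent two-point variable is a mixture of chains.

Let the chain have states $s_0,\dots,s_q$ and edges $e_1,\dots,e_q$. Put $p_k=P[e_k]$, $p_0=1$ and $p_{q+1}=0$, so that state $s_k$ has probability $p_k-p_{k+1}$. The new variable equals $\ell<0$ with probability $\pi=h/(h-\ell)$, and equals $h>0$ otherwise.

For $0\le k\le q$, let $\mathcal C_k$ be the chain obtained by inserting $(\ell,h)$ after the first $k$ pairs. Its states are
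$$(s_0,\ell),\dots,(s_k,\ell),\ (s_k,h),\dots,(s_q,h),$$
and its edges are
$$(e_1,\ell),\dots,(e_k,\ell),\ (s_k,\ell,h),\ (e_{k+1},h),\dots,(e_q,h).$$

**The weights.** Set $\Lambda_0=1$ and $\Lambda_{q+1}=0$. For $1\le k\le q$, define $\Lambda_k$ by
$$\Lambda_kP[e_k,\ell]+(1-\Lambda_k)P[e_k,h]=p_k. \tag{12}$$
With $Y_k=Y[e_k]$, the computation behind (11) gives
$$\frac{\Lambda_k}{1-\Lambda_k}=\frac{p_k-P[e_k,h]}{P[e_k,\ell]-p_k}=\frac{\mathbb E[e^{Y_k/h};Y_k\le0]}{\mathbb E[e^{Y_k/\ell};Y_k>0]}.$$
Both expectations are positive, since $e_k$ has entries of both signs. Hence $\Lambda_k\in(0,1)$.

For $1\le k<q$, the variables $Y_k$ and $Y_{k+1}$ have the laws of $Y[s_k]+\ell_kE$ and $Y[s_k]+h_{k+1}E$, with $E$ an independent exponential variable. We have $\ell_kE<0<h_{k+1}E$, and $Y[s_k]$ has a log-concave density. Convolution with such a density preserves the likelihood ratio order [19, Section 1.C], so $Y_k$ precedes $Y_{k+1}$ in that order. In the last ratio above, the numerator is an integral over the negative half-line and the denominator is an integral over the positive one. The ratio is therefore nonincreasing in $k$, and so is $\Lambda_k$.

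We choose $\mathcal C_k$ with probability $\Lambda_k-\Lambda_{k+1}\ge0$. These weights are measurable functions of the entries.

**The law of the mixture.** Under the mixture, the left side of (12) is the probability that the old variables are in a state of index at least $k$. They thus have the correct law. It remains to show that $(s_k,\ell)$ has probability $\pi(p_k-p_{k+1})$.

Use the convention $P[e_0,\ell]=1$, and read any term with the factor $\Lambda_{q+1}$ as zero. Summing over the chains $\mathcal C_k,\dots,\mathcal C_q$, the probability of $(s_k,\ell)$ is
$$\Lambda_k\big(P[e_k,\ell]-P[s_k,\ell,h]\big)-\Lambda_{k+1}\big(P[e_{k+1},\ell]-P[s_k,\ell,h]\big).$$
It is therefore enough to prove that, for $j\in\{k,k+1\}$,
$$\Lambda_j\big(P[e_j,\ell]-P[s_k,\ell,h]\big)=\pi\big(p_j-P[s_k,h]\big). \tag{13}$$

If $1\le j\le q$, then $e_j=(s_k,u)$ for some $u$. Applying (11) to the lists $(e_j,h)$ and $(e_j,\ell,h)$ yields
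$$p_j-P[e_j,h]=h\,\psi[e_j,h],\qquad P[e_j,\ell]-P[e_j,h]=(h-\ell)\,\psi[e_j,\ell,h],$$
$$p_j-P[s_k,h]=(h-u)\,\psi[e_j,h],\qquad P[e_j,\ell]-P[s_k,\ell,h]=(h-u)\,\psi[e_j,\ell,h].$$
The first line and (12) give $\Lambda_j=\pi\,\psi[e_j,h]/\psi[e_j,\ell,h]$. The second line then gives (13).

If $j=k=0$, equation (13) reads $1-P[s_0,\ell,h]=\pi(1-P[s_0,h])$. This holds because $1-P[z,h]=\prod_ih/(h-z_i)$ for every list $z$ of negative numbers.

If $j=q+1$, both sides vanish, because all entries of $(s_q,h)$ are positive. This completes the induction. ∎

## Appendix D Concentration

We prove Lemma 2 and drop the index of the arm. In the first case, let $x=\mu$. In the second, let $x=\tilde\mu$ and work conditionally on $\hat F_M$. If $x=1$, all $M$ rewards equal one almost surely and $Z(x)=0$, so assume $x<1$. Let $\mathcal K(G)=\mathcal K^+_{\inf}(G,x)$. By (2), this is a bounded convex function of $G$.

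**One sample size.** We claim that, for $m\le M$ and $t\ge0$,
$$\mathbb E\big(m\mathcal K(\hat F_m)-t\big)_+\le A\,e^{-t}, \tag{14}$$
with $A=1$ in the first case and $A=e$ in the second. The first case follows by integrating (8).

In the second case, $\hat F_m$ comes from $m$ draws without replacement among the $M$ rewards. Let $\hat F^*_m$ come from $m$ draws with replacement. We use Hoeffding's comparison [22] in the following form. Complete the set of indices drawn with replacement, uniformly at random, to a set $I$ of size $m$. By symmetry, $I$ is uniform, and $\mathbb E[\hat F_m^*\mid I]$ is the empirical distribution on $I$. By Jensen's inequality, it suffices to prove (14) for $\hat F_m^*$.

Let $\bar x$ be the mean of $\hat F_M$, so that $1-\bar x=(1+1/M)(1-x)$. By (2),
$$m\mathcal K^+_{\inf}(\hat F_m^*,x)\le m\ln(1+1/M)+m\mathcal K^+_{\inf}(\hat F^*_m,\bar x)\le1+m\mathcal K^+_{\inf}(\hat F^*_m,\bar x).$$
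The draws with replacement are i.i.d. with mean $\bar x$. By (8), the left side exceeds $s$ with probability at most $e^{1-s}$. Integrating over $s\ge t$ proves (14).

**All sample sizes.** In both cases the rewards are exchangeable, so $(\hat F_m)_{m\le M}$ is a reverse martingale. As in [9], convex functions of it are reverse submartingales.

Let $\omega=a/(a-1)$. Since $\ln\omega\ge1/a$, the set $\{1,\dots,M\}$ is covered by at most $1+a\ln M\le aL$ intervals $[\omega^k,\omega^{k+1})$. Consider one that meets this set, and let $m_0$ be its smallest integer. If $m\mathcal K(\hat F_m)\ge a$ for some $m$ in the interval, then $m_0\mathcal K(\hat F_m)\ge a-1$.

Apply Doob's maximal inequality to $\big(m_0\mathcal K(\hat F_m)-(a-2)\big)_+$ for $m_0\le m\le M$. By (14), this process reaches $1$ with probability at most $Ae^{2-a}$. Summing over the intervals proves the lemma. ∎

## Appendix E From one arm to two

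We prove Lemma 4. Consider the samples $\mathbf X_i$ and $1-\mathbf X_j$, with means $\mu=\mu_i$ and $\nu=1-\mu_j$. Let $\sigma=\mu+\nu\le1$. For cdfs $\Phi,\Gamma$ and independent variables $\theta\sim\Phi$, $\theta'\sim\Gamma$, set
$$H(\Phi,\Gamma)=\mathbb P(\theta+\theta'\le\sigma),\qquad R(\Phi,\Gamma)=\mathbb P(\theta+\theta'\le\sigma,\ \theta'>\nu).$$
Apply Theorem 3 to each sample and condition on both chains. For the first chain, of length $q$, write
$$\tilde\Phi_a=\Phi[s_a,0],\qquad f_a=\varphi[e_a,0],\qquad u_a=\Phi_a(\mu),\quad u_0=1,\quad u_{q+1}=0.$$
For the second, of length $q'$, let $\Gamma_b,\tilde\Gamma_b,g_b,v_b$ be the counterparts of $\Phi_a,\tilde\Phi_a,f_a,u_a$.

In the pair of states $(a,b)$ we have $p_{ij}\ge H(\tilde\Phi_a,\tilde\Gamma_b)$. It thus suffices to show that
$$\mathcal A=\{(a,b):H(\tilde\Phi_a,\tilde\Gamma_b)\le\alpha\}$$
has probability at most $\alpha$. This set is increasing and does not contain $(0,0)$. We will sum a local inequality along its boundary.

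**A potential.** For $1\le a\le q$ and $1\le b\le q'$, let
$$\rho_{a,b}=\frac{\int_{x<\mu}f_a(x)g_b(\sigma-x)\,dx}{\int f_a(x)g_b(\sigma-x)\,dx},\qquad V_{a,b}=R(\Phi_a,\Gamma_b)-\rho_{a,b}H(\Phi_a,\Gamma_b).$$
The integrand is positive near $x=\mu$, so $\rho_{a,b}$ is well defined. On the four sides, excluding the corners, we set $(\rho,V)$ equal to

- $(1,-v_b)$ at $(0,b)$,
- $(1,0)$ at $(a,q'+1)$,
- $(0,0)$ at $(q+1,b)$ and at $(a,0)$.

The event $\{\theta+\theta'\le\sigma\}$ splits into three disjoint parts, according to whether $\theta'>\nu$, $\theta>\mu$, or neither. Hence exchanging the two samples replaces $(\rho,V)$ by $(1-\rho,\,-V-u_av_b)$. The values on the sides obey the same symmetry.

**The local inequality.** We claim that for $0\le a\le q$ and $1\le b\le q'$,
$$\rho_{a+1,b}\le\rho_{a,b},\qquad V_{a+1,b}-V_{a,b}\le(\rho_{a,b}-\rho_{a+1,b})\,H(\tilde\Phi_a,\Gamma_b). \tag{15}$$
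The first inequality is immediate for $a\in\{0,q\}$. Otherwise it follows from $f_a\preceq f_{a+1}$, given by Lemma 1(2). The second is equivalent to $Q_a\le Q_{a+1}$, where
$$Q_k=R(\tilde\Phi_a,\Gamma_b)-\rho_{k,b}H(\tilde\Phi_a,\Gamma_b)-V_{k,b},\qquad k\in\{a,a+1\}.$$

For such $k$ with $1\le k\le q$, define
$$\omega_k(dx)=(\tilde\Phi_a-\Phi_k)(x)\,g_b(\sigma-x)\,dx,\qquad\chi(x)=\mathbf 1\{x<\mu\},\qquad\zeta(x)=\frac{\Gamma_b'(\sigma-x)}{g_b(\sigma-x)}.$$
The density $\Gamma'_b$ vanishes almost everywhere outside the support of $g_b$, so
$$Q_k=\int(\chi-\rho_{k,b})\,\zeta\,d\omega_k.$$
Apply Lemma 1(1) to the list $(e_k,0)$. It shows that $\tilde\Phi_a-\Phi_k$ is a nonnegative multiple of $f_k$. Hence $\rho_{k,b}$ is the average of $\chi$ under $\omega_k$ whenever $\omega_k\neq0$. It follows that $Q_k=C(\omega_k)$, where $C(\omega)$ denotes the mass $|\omega|$ times the covariance of $\chi$ and $\zeta$ under $\omega/|\omega|$, and $C(0)=0$.

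By Lemma 1(3), $\zeta$ is nonincreasing, and so is $\chi$. Therefore $C\ge0$. There are three cases.

- *Case $a=0$.* Here $\theta\le\mu$ under $\tilde\Phi_0$, so $H(\tilde\Phi_0,\Gamma_b)-R(\tilde\Phi_0,\Gamma_b)=v_b$ and $Q_0=0$. Moreover $Q_1\ge0$, since it equals $C(\omega_1)$ if $q\ge1$ and $R(\tilde\Phi_0,\Gamma_b)$ if $q=0$.
- *Case $a=q\ge1$.* Here $Q_q\le\int\chi\zeta\,d\omega_q\le R(\tilde\Phi_q,\Gamma_b)=Q_{q+1}$.
- *Case $1\le a<q$.* The measure $\omega'=\omega_{a+1}-\omega_a$ is nonnegative, because $\Phi_{a+1}\le\Phi_a$. The claim is clear if $\omega_a$ or $\omega'$ is zero. Otherwise, $d\omega_a/d\omega_{a+1}$ is proportional to $f_a/f_{a+1}$, which is nonincreasing. The averages of $\chi$ and $\zeta$ under $\omega_a$ thus exceed their averages under $\omega'$ by amounts $\Delta_\chi,\Delta_\zeta\ge0$. The law of total covariance gives
$$C(\omega_{a+1})=C(\omega_a)+C(\omega')+\frac{|\omega_a|\,|\omega'|}{|\omega_{a+1}|}\,\Delta_\chi\Delta_\zeta\ \ge\ C(\omega_a).$$

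This proves (15).

**Summation.** Suppose that $\mathcal A$ is not empty. Represent the pair $(a,b)$ by the square $[a,a+1]\times[b,b+1]$. The boundary between $\mathcal A$ and its complement is a staircase of right and down steps. It starts on the left or top side, where $\rho=1$. It ends on the right or bottom side, where $\rho=V=0$.

A right step from $(a,b)$ to $(a+1,b)$ has $(a,b)\in\mathcal A$ and $1\le b\le q'$. Since $\Gamma_b\le\tilde\Gamma_b$, inequality (15) gives
$$V_{a+1,b}-V_{a,b}\le\alpha\,(\rho_{a,b}-\rho_{a+1,b}).$$
A down step from $(a,b+1)$ to $(a,b)$ has $(a,b)\in\mathcal A$ and $1\le a\le q$. Inequality (15) with the samples exchanged gives
$$V_{a,b}-V_{a,b+1}+u_a(v_b-v_{b+1})\le\alpha\,(\rho_{a,b+1}-\rho_{a,b}).$$
Summing along the staircase yields
$$-V_{\mathrm{start}}+\sum_{\text{down steps}}u_a(v_b-v_{b+1})\le\alpha.$$
The first term is the probability of the rows contained in $\mathcal A$. Each term of the sum is the probability of the part of $\mathcal A$ in a row that it meets only partly. The left side is therefore the probability of $\mathcal A$. ∎

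## Appendix F Top Two instances and lower bound

**Proof of Corollary 1.** Correctness is Theorem 1. For the sample complexity we use the following result of [1, Appendices C.3–C.5 and D]. The $\beta$-optimal allocation $w^\beta$ has positive coordinates, with $w^\beta_{i^\star}=\beta$. For every $\varepsilon>0$, there is a random time $T$ with finite mean, not depending on $\delta$, such that for all $n\ge T$,
$$\max_i\Big|\frac{N_{n,i}}n-w_i^\beta\Big|\le\varepsilon,\qquad\min_{j\ne i^\star}W_n(i^\star,j)\ge\frac{(1-\varepsilon)n}{T^\star_\beta}.$$
Our assumption on $\beta$ gives $w_j^\beta<\beta$ for all $j\ne i^\star$. For small $\varepsilon$, every checkpoint after $T$ therefore has $i_r=i^\star$.

Since $r\le M_r\le n_r$, we have $y_r\le\ln(1/\delta)+3\ln(n_r+1)$. Let $t_\delta=\frac{1+\varepsilon}{1-\varepsilon}T^\star_\beta\ln(1/\delta)$. For $\delta$ small enough, $n_r\ge t_\delta$ implies $c_r<(1-\varepsilon)n_r/T^\star_\beta$. The algorithm thus stops no later than the first checkpoint $n_r$ after time $t=\lceil\max(T,t_\delta)\rceil$. That checkpoint satisfies
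$$(\beta-\varepsilon)\,n_r\le M_r\le(1+\eta)N_{t,i^\star}+1\le(1+\eta)(\beta+\varepsilon)\,t+1.$$
Take expectations and divide by $\ln(1/\delta)$. Letting $\delta\to0$, so that $\eta\to0$, and then $\varepsilon\to0$ gives the result. ∎

**Proof of Proposition 1.** Take one arm with mean $2/3$ and $M2^M$ arms with mean $1/2$. Let $M'=\lfloor\rho M\rfloor$. Choose $\varepsilon\in(0,1/3)$ with $\rho\,\mathrm{kl}(\varepsilon,1/2)>\ln2$, where $\mathrm{kl}$ is the Bernoulli divergence. The sampling rule pulls every arm $M$ times, selects an arm $i$ that returned only ones, and then brings all other arms to $M'$ pulls.

Some suboptimal arm returns only ones with probability at least $1-e^{-M}$, and the best arm does so with probability $(2/3)^M$. By the Chernoff bound, the probability that some arm has fewer than $\varepsilon M'$ zeros among its first $M'$ rewards is at most
$$M2^Me^{-M'\mathrm{kl}(\varepsilon,1/2)}+e^{-M'\mathrm{kl}(\varepsilon,1/3)}\longrightarrow0.$$
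With probability tending to one, arm $i$ is therefore suboptimal with empirical mean $1$, and every other arm ends with empirical mean at most $1-\varepsilon$. By Pinsker's inequality, for all $j\ne i$,
$$W_n(i,j)\ge2M\inf_{x\in[0,1]}\big\{(1-x)^2+(x-1+\varepsilon)_+^2\big\}=M\varepsilon^2.$$
Since $\ln K\le2M$, we can take $\kappa=\varepsilon^2/2$. ∎
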